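# Minimax errors of the conditional hazard for functional random fields: the cost of the cardinality weight in the mixing condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rabhi and Soltani (2016) study kernel estimation of a conditional hazard for a stationary functional random field on an $N$-dimensional lattice. Their mixing bound is a weight $\psi$, depending on cardinalities, times a function $\varphi$ of distance. We determine what the weight costs. We assume that, at every scale, $\psi$ grows with exponent at most $\gamma\le1$ and $\varphi$ decays with exponent at least $\theta>\gamma N$, so that $\varphi$ need not be summable. Under Hölder and joint small ball conditions, we find the pointwise minimax quadratic risk for the hazard and its derivatives, up to constants. We also give a necessary and sufficient condition for the numerator of the kernel estimator to keep its independent-data asymptotic variance throughout the class. Under this condition we obtain the exact quadratic error of the clipped hazard estimator.

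**Keywords:** Conditional hazard; Functional data; Minimax lower bound; Random field; Strong mixing

**MSC 2010 No.:** 62G05, 62G20, 60G60

## 1. Introduction

Since Tran (1990), spatial kernel estimation has commonly used a mixing condition with two factors. One is a function $\varphi$ of the distance between two sets of sites, and the other is a weight $\psi$ depending on their sizes. The conditional hazard with a functional covariate was studied by Ferraty et al. (2008), then by Quintela-del-Río (2008) for time series and by Laksaci and Mechab (2010) for random fields. Rabhi and Soltani (2016), cited below as RS, treat successive derivatives. They state the rates of an independent sample for every weight of at most linear growth, under a joint small ball condition and polynomial decay of $\varphi$. The weight does not appear in their conclusions.

The closest lower bounds known to us concern independent data: see Mas (2012) and Chagny and Roche (2014) for functional covariates, and Bertin et al. (2016) for conditional densities. Deb and Mukherjee (2024) bound the effect of slow $\beta$-mixing on learning rates for sequences. For random fields, Bradley (1992, 1993) showed that a bounded weight allows a central limit theorem with no mixing rate. The criteria of Bolthausen (1982) and Dedecker (1998) allow a linear weight but need summable coefficients, and the theorem of El Machkouri (2011) for kernel density estimators needs $\sum r^{2N-1}\varphi(r)<\infty$. These criteria gain nothing from a weight that is unbounded but grows slowly. We know of no published minimax result in which the weight appears.

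We show that the pair $(\psi,\varphi)$ enters the minimax risk through one function, the volume $V(w)$ of the largest cluster of probability $w$ that the mixing condition permits. For power functions $V(w)=w^{-\gamma N/\theta}$, so halving the exponent of the weight is worth exactly as much as doubling the exponent of decay. Two consequences delimit the results of RS. When the small ball probability is a sufficiently low power of the radius and only their joint condition on the covariates is imposed, the independent-data rate is minimax if and only if $\psi$ is bounded. Moreover, even with a joint condition on the responses, their decay requirement does not ensure the stated variance when $N\ge2$ and $\psi$ is linear, while it is unnecessarily strong when $\psi$ grows slowly.

## 2. The Model

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be strictly stationary with values in $\mathcal F\times\mathbb R$. The space $\mathcal F$ carries a measurable semi-metric $d$ satisfying the triangle inequality. We observe the field on $I_{\mathbf n}=\prod_k\{1,\dots,n_k\}$, where the ratios $n_k/n_l$ are bounded by a fixed constant, and we put $n=n_1\cdots n_N$. Lattice distances use the supremum norm.

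Let $\mathcal B(E)=\sigma(Z_{\mathbf i}:\mathbf i\in E)$. For disjoint finite sets $E,E'$ we assume
$$\sup_{B\in\mathcal B(E),\,B'\in\mathcal B(E')}|\mathbb P(B\cap B')-\mathbb P(B)\mathbb P(B')|\le C_0\,\psi(\min(|E|,|E'|))\,\varphi(\operatorname{dist}(E,E')).\tag{1}$$
Here $\psi$ and $\varphi$ are positive and continuous on $[1,\infty)$, $\psi$ is nondecreasing, $\psi(1)=\varphi(1)=1$, and for all $z,k,r\ge1$,
$$\psi(zk)\le z^\gamma\psi(k),\qquad \varphi(zr)\le z^{-\theta}\varphi(r),\qquad 0<\gamma\le1,\qquad \kappa:=\gamma N/\theta<1.\tag{2}$$
The condition $\sum_r r^\delta\varphi(r)<\infty$ of RS then holds for every $\delta<\theta-1$. For $0<w\le1$, define $V(w)\ge1$ by
$$\psi(1/w)\,\varphi\big(V(w)^{1/N}\big)=1.\tag{3}$$
The function $V$ is continuous and nonincreasing, and it is bounded exactly when $\psi$ is. By (2), $V(w/z)\le z^\kappa V(w)$ for $z\ge1$. In particular, $V(w)\le1/w$.

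Fix $x\in\mathcal F$, $y\in\mathbb R$ and an integer $j\ge1$. Let $F(\cdot|z)$ be the conditional distribution function, with derivatives $F^{(l)}$ and density $f=F^{(1)}$. The target is
$$\lambda_j=-\partial_y^{\,j}\log(1-F(y|x))=\Phi\big(F(y|x),\dots,F^{(j)}(y|x)\big).$$
Here $\Phi(u_0,\dots,u_j)$ equals $u_j/(1-u_0)$ plus a polynomial in $(1-u_0)^{-1},u_1,\dots,u_{j-1}$. Thus $\lambda_1$ is the hazard, and $\lambda_2$ is the quantity in Theorem 3.19 of RS.

For kernels $K,H$ and bandwidths $h_K,h_H\le1$, put $K_{\mathbf i}=K(d(x,X_{\mathbf i})/h_K)$ and
$$\widehat F_D=\frac{\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}}{n\,\mathbb EK_{\mathbf 1}},\qquad \widehat F_N^{(l)}=\frac{\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}H^{(l)}((y-Y_{\mathbf i})/h_H)}{n\,h_H^{l}\,\mathbb EK_{\mathbf 1}},\qquad 0\le l\le j.$$
Form the ratios $\widehat F_N^{(l)}/\widehat F_D$, set to $0$ when the denominator vanishes. Clip the ratio with $l=0$ to $[-1,1-1/(2C_0)]$ and the others to $[-2C_0,2C_0]$. Applying $\Phi$ gives the kernel estimator $\widehat\lambda_j$.

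We also use a median version $\widetilde\lambda_j$. Let $R$ be the odd integer of Lemma 3.3 and let $g=\lfloor n_1/(2R)\rfloor$. Consider the $R$ slabs
$$\{\mathbf i\in I_{\mathbf n}:2(k-1)g<i_1\le(2k-1)g\},\qquad 1\le k\le R.$$
Split each summand above into its positive and negative parts. Replace the average of each part over $I_{\mathbf n}$ by the median of its $R$ slab averages, and proceed as before.

## 3. Main Results

Fix $a\in(1,\infty]$, $\nu\in[0,2]$, $b_1\in(0,1]$ and $b_2>0$. Let $B(x,r)$ denote the open ball. Our hypotheses are as follows.

**(H1)** $X_{\mathbf i}$ has a given law $\mu$, with $\phi_x(r):=\mu(B(x,r))>0$ for all $r>0$.

**(H2)** For $\mathbf i\ne\mathbf i'$ and $r,u\in(0,1]$,
$$\mathbb P\big(X_{\mathbf i},X_{\mathbf i'}\in B(x,r)\big)\le C_0\phi_x(r)^{1+1/a},$$
$$\mathbb P\big(Z_{\mathbf i},Z_{\mathbf i'}\in B(x,r)\times[y-u,y+u]\big)\le C_0u^\nu\phi_x(r)^{1+1/a}.$$

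**(H3)** For $z,z'\in B(x,1)$, the Hölder norm of order $j+b_2$ of $F(\cdot|z)$ on $[y-1,y+1]$ is at most $C_0$. On this interval, $|F^{(l)}(\cdot|z)-F^{(l)}(\cdot|z')|\le C_0d(z,z')^{b_1}$ for $0\le l\le j$. Also, $F(y|x)\le1-1/C_0$.

**(H4)** $K$ is measurable, lies between two positive constants on $[0,1)$, and vanishes elsewhere. The function $H$ is $C^j$, equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and satisfies $\int u^kH'(u)\,du=0$ for all integers $1\le k<b_2$.

For $\nu=0$, (H2) is the joint condition stated by RS. Their proofs also use a bound on the joint law of two responses, which corresponds to $\nu=2$.

Let $\mathcal P$ be the class of stationary fields satisfying (1) and (H1)–(H3). Throughout, (2) and (H4) hold, and $C_0$ is large enough in terms of the other parameters and the kernels. The positive constants $c,C$ do not depend on the field, the sample size or the bandwidths. Put
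$$\phi=\phi_x(h_K),\qquad p=h_H\phi,\qquad q=\min\big(p,\;h_H^\nu\phi^{1+1/a}\big),$$
so that $p^2\le q\le p$.

**Theorem 3.1.** *For $0<\rho\le1$, take $h_K=\rho^{1/b_1}$ and $h_H=\rho^{1/b_2}$, and define*
$$m=\rho\,h_H^{j}\phi,\qquad n^*(\rho)=\frac{p+q\,V(\max(q,m))}{m^2}.$$
*For all sufficiently small $\rho$ the following hold.*

*(i) If $n\le n^*(\rho)$, every estimator $T$ satisfies $\sup_{\mathcal P}\mathbb P(|T-\lambda_j|\ge c\rho)\ge1/4$.*

*(ii) If $n\ge n^*(\rho)$, then $\sup_{\mathcal P}\mathbb E|\widehat\lambda_j-\lambda_j|\le C\rho$ and $\sup_{\mathcal P}\mathbb E(\widetilde\lambda_j-\lambda_j)^2\le C\rho^2$.*

*Consequently, with $\rho_n=\inf\{\rho:n^*(\rho)\le n\}$,*
$$\inf_T\sup_{\mathcal P}\mathbb E(T-\lambda_j)^2\asymp\rho_n^2\qquad(n\to\infty).$$

**Proof:** We use three lemmas, proved in Section 5. In the first two, $p,q\in(0,1]$ are any numbers with $p^2\le q$, and the field is any stationary field satisfying (1). We consider a measurable set $D$ with
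$$\mathbb P(Z_{\mathbf i}\in D)\le p,\qquad\mathbb P(Z_{\mathbf i},Z_{\mathbf i'}\in D)\le q\quad(\mathbf i\ne\mathbf i').$$
For measurable $G$ with $|G|\le\mathbf 1_D$ and finite $A\subset\mathbb Z^N$, write $S_A=S_A(G)=\sum_{\mathbf i\in A}(G(Z_{\mathbf i})-\mathbb EG(Z_{\mathbf i}))$.

**Lemma 3.2.** *Let $t\ne0$ and $w\in(0,1]$ satisfy $w\le q\max(1,|t|V(w))$. Then, for every $z\ge1$,*
$$\Big|\mathbb Ee^{itS_A}-\big(\mathbb Ee^{itS_{\{\mathbf 1\}}}\big)^{|A|}\Big|\le C|A|\,t^2\big(zqV(w)+z^{-c}p\big).$$

**Lemma 3.3.** *(a) For every $z\ge1$,*
$$\big|\operatorname{Var}S_A-|A|\operatorname{Var}G(Z_{\mathbf 1})\big|\le C|A|\big(zqV(q)+z^{-c}p\big).$$

*(b) If $0<m\le1$ and $p+qV(\max(q,m))\le C_1|A|m^2$, then $\mathbb E|S_A|\le C|A|m$.*

*(c) There is an odd $R=R(N,\gamma,\theta)$ with the following property. If $G\ge0$, $n$ is large, and the condition of (b) holds for $A=I_{\mathbf n}$, then the median $\mathcal M$ of the $R$ centered slab averages satisfies $\mathbb E\min(\mathcal M^2,p^2)\le Cm^2$.*

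*In (b) and (c), $C$ may depend on $C_1$.*

**Lemma 3.4.** *If $n\le n^*(\rho)$, there are two fields in $\mathcal P$ whose values of $\lambda_j$ differ by at least $2c\rho$ and whose laws on $I_{\mathbf n}$ have Kullback–Leibler divergence at most $1/2$.*

By Pinsker's inequality, the two laws of Lemma 3.4 are within total variation $1/2$. The two-point testing argument gives (i).

For (ii), clipping gives
$$|\widehat\lambda_j-\lambda_j|\le C\min(1,|\widehat F_D-1|)+C\sum_{l=0}^j\min\big(1,|\widehat F_N^{(l)}-F^{(l)}(y|x)|\big),\tag{4}$$
and likewise for the median version. On $\{X\in B(x,1)\}$ we have
$$h_H^{-l}\,\mathbb E\big[H^{(l)}((y-Y)/h_H)\mid X\big]=\int H'(u)F^{(l)}(y-h_Hu|X)\,du.$$
Hence, by (H3) and (H4), each $\widehat F_N^{(l)}$ has bias $O(h_K^{b_1}+h_H^{b_2})=O(\rho)$.

For $l\ge1$, apply Lemma 3.3 with $D=B(x,h_K)\times[y-h_H,y+h_H]$. Its probability bounds hold with $\min(1,Cp)$ and $\min(1,C^2q)$, which affects only constants. Since $\mathbb EK_{\mathbf 1}\asymp\phi$ and $h_H^l\phi\le p$, the stochastic contribution to (4) is at most $Cm/(h_H^l\phi)\le C\rho$. This holds in $L^1$ for $\widehat\lambda_j$ by (b), and in $L^2$ for $\widetilde\lambda_j$ by (c).

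For $l=0$ and for the denominator, use $D=B(x,h_K)\times\mathbb R$ with $p'=\phi$, $q'=\phi^{1+1/a}$ and $m'=\rho\phi$. We have
$$p'=p/h_H,\qquad q\le q'\le q/h_H^2,\tag{5}$$
and $m'\ge m/h_H$. The condition of Lemma 3.3(b) is therefore inherited, and the contribution is at most $Cm'/\phi=C\rho$. This proves (ii).

Finally, $\rho^{-2}\le n^*(\rho)<\infty$, so $0<\rho_n\to0$. Apply (i) at $\rho_n/2$ and (ii) at some admissible $\rho\le2\rho_n$. □

### A. Exact mean squared error

We now allow general bandwidths and put
$$s_n^2=\frac{f(y|x)\,\mathbb EK_{\mathbf 1}^2}{n\,h_H^{2j-1}(\mathbb EK_{\mathbf 1})^2}\int H^{(j)}(u)^2\,du.$$

**Theorem 3.5.** *Consider a sequence of rectangles and bandwidths with $h_K,h_H,\phi\to0$ and $nh_H^{2j-1}\phi\to\infty$.*

*(i) Suppose that*
$$qV(q)=o(p).\tag{6}$$
*Then every field in $\mathcal P$ with $f(y|x)>0$ satisfies $\operatorname{Var}\widehat F_N^{(j)}\sim s_n^2$ and*
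$$\mathbb E(\widehat\lambda_j-\lambda_j)^2\sim B_n^2+\frac{s_n^2}{(1-F(y|x))^2},\qquad \frac{1-F(y|x)}{s_n}\,(\widehat\lambda_j-\lambda_j-B_n)\Rightarrow\mathcal N(0,1).$$
*Here $B_n=\Phi(\mathbb E\widehat F_N^{(0)},\dots,\mathbb E\widehat F_N^{(j)})-\lambda_j=O(h_K^{b_1}+h_H^{b_2})$ depends only on the one-site law.*

*(ii) If (6) fails, there is a single field in $\mathcal P$, with $Y_{\mathbf 1}$ uniform on $[y-2,y+2]$ and independent of $X_{\mathbf 1}$, such that*
$$\limsup\,\operatorname{Var}\widehat F_N^{(j)}/s_n^2>1.$$
*The field can be chosen so that this upper limit is infinite whenever $qV(q)/p$ is unbounded.*

**Proof:** Part (ii) is proved in Section 5. For (i), let $G(Z_{\mathbf i})=K_{\mathbf i}H^{(j)}((y-Y_{\mathbf i})/h_H)$. By (H3),
$$\operatorname{Var}G(Z_{\mathbf 1})\sim h_Hf(y|x)\,\mathbb EK_{\mathbf 1}^2\int(H^{(j)})^2\asymp p.$$
Let $z\to\infty$ so slowly that $zqV(q)=o(p)$, and put $W_n=(\widehat F_N^{(j)}-\mathbb E\widehat F_N^{(j)})/s_n$. Lemma 3.3(a) gives $\mathbb EW_n^2\to1$. By Lemma 3.2 with $w=q$, the characteristic function of $W_n$ differs by $o(1)$ from its independent-data counterpart. Since $G$ is bounded and $np\to\infty$, Lindeberg's theorem gives $W_n\Rightarrow\mathcal N(0,1)$. Hence $W_n^2$ is uniformly integrable.

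By Lemma 3.3(a), $\operatorname{Var}\widehat F_N^{(l)}=O(h_H^2s_n^2)$ for $1\le l<j$. Using (5), the variances of $\widehat F_D$ and $\widehat F_N^{(0)}$ are at most
$$C\,\frac{h_Hp+qV(q)}{nh_H^2\phi^2}=o(s_n^2).$$
The estimator is a bounded function of $(\widehat F_D,\widehat F_N^{(0)},\dots,\widehat F_N^{(j)})$, and this function is smooth near the limit of the vector. Therefore
$$\frac{\widehat\lambda_j-\lambda_j-B_n}{s_n}-\frac{W_n}{1-F(y|x)}$$
tends to zero in probability, and its absolute value is at most $C|W_n|+o_{L^2}(1)$. It thus tends to zero in $L^2$, which proves (i). □

**Remark 3.6.** The upper bounds remain valid with $\max$ in place of $\min$ in (1), as their proofs show. The case $\theta\le\gamma N$, adaptation to unknown parameters, and the constant in Theorem 3.1 are not treated here.

## 4. Applications

### A. Explicit rates

Suppose that $\phi_x(r)\asymp r^\sigma$. In Theorem 3.1, the quantities $p,q,m$ are then of order $\rho^{e_p},\rho^{e_q},\rho^{e_m}$, where
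$$e_p=\frac1{b_2}+\frac\sigma{b_1},\qquad e_q=\max\Big(e_p,\ \frac\nu{b_2}+\frac{(1+1/a)\sigma}{b_1}\Big),\qquad e_m=1+\frac j{b_2}+\frac\sigma{b_1}.$$
The independent-data rate is $n^{-1/e_0}$, with $e_0=2e_m-e_p$. For $\psi(k)=k^\gamma$ and $\varphi(r)=r^{-\theta}$ we obtain
$$\rho_n\asymp n^{-1/(e_0+e_1)},\qquad e_1=\big(\kappa\min(e_q,e_m)-e_q+e_p\big)_+.$$

Now let $\nu=0$ and $\sigma b_2\le ab_1$, with $\psi$ and $\varphi$ general. Then $n^*(\rho)\asymp\rho^{-e_0}V(\rho^{e_p})$, so the independent-data rate is attainable if and only if $\psi$ is bounded. Some examples follow, always with $\theta>\gamma N$.

| $\psi(k)$ | $\varphi(r)$ | order of $\rho_n$ |
|---|---|---|
| $1$ | $r^{-\theta}$ | $n^{-1/e_0}$ |
| $1+\gamma\log k$ | $r^{-\theta}$ | $((\log n)^{N/\theta}/n)^{1/e_0}$ |
| $k^\gamma$ | $r^{-\theta}e^{1-r}$ | $((\log n)^{N}/n)^{1/e_0}$ |
| $k^\gamma$ | $r^{-\theta}$ | $n^{-1/(e_0+\kappa e_p)}$ |

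Optimizing the bound in Theorem 3.1 of RS gives $(\log n/n)^{1/e_0}$. In the last row, no estimator achieves that rate uniformly over the class, however large $\theta$ is.

If instead $\log(1/\phi_x(r))\asymp r^{-\sigma}$, then $1/\phi\le n^*(\rho)\le2/m^2$ gives $\rho_n\asymp(\log n)^{-b_1/\sigma}$. The weight then leaves the order of the minimax risk unchanged, although it still governs the variance through (6).

### B. The threshold for the exact variance

For $\psi(k)=k^\gamma$, $\varphi(r)=r^{-\theta}$ and $a<\infty$, condition (6) reads
$$h_H^{\nu(1-\kappa)-1}\,\phi^{(1-\kappa(a+1))/a}\to0.$$
Assume that $\phi_x(0+)=0$. If $\nu=0$, no value of $\theta$ makes this true for all bandwidths allowed in Theorem 3.5, since $\phi$ may tend to zero slowly. If $\nu=2$, it holds for all such bandwidths if and only if
$$\theta\ge\gamma N(a+1).$$
Indeed, this inequality forces $\kappa<1/2$, and when it fails a slowly decreasing $h_H$ makes the expression tend to infinity.

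The requirement $a<\delta/N$ of RS amounts to $\theta>Na+1$. For $\gamma=1$, $N\ge2$ and $Na+1<\theta<N(a+1)$, Theorem 3.5(ii) therefore gives a counterexample to the variance order in their Corollary 3.16 and Lemma 3.22. In the other direction, when $\nu=2$, any $\theta>0$ suffices once $\gamma$ is small enough.

## 5. Proofs of Technical Lemmas

We begin with three auxiliary results, valid under (1) and (2). The use of distant translates in Lemma 5.1 comes from Bradley (1993). With an unbounded weight, translates are affordable only for events that depend on few sites, and Lemma 5.2 supplies such events. The form of Lemma 3.2 is modeled on the inequality of Newman (1980) for associated variables, and its recursion on the classical doubling arguments for $\rho$-mixing. The median of block means is also a standard device; see Lovas and Tukora (2026) for mixing sequences.

**Lemma 5.1.** *Let $E,E'$ have at most $k$ sites each and be at distance at least $r\ge1$. Let $B\in\mathcal B(E)$, $B'\in\mathcal B(E')$ and $\ell\ge k$. Then*
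$$\mathbb P(B\cap B')\le\mathbb P(B)\mathbb P(B')+4C_0\psi(\ell)\varphi(r)\big(\mathbb P(B)+\mathbb P(B')+k/\ell\big).$$

**Proof:** Put $u=\mathbb P(B)+\mathbb P(B')$, $b=(1-\mathbb P(B))(1-\mathbb P(B'))$ and $e=\mathbb P(B\cap B')-\mathbb P(B)\mathbb P(B')$. We may assume $e>0$. Let $M=\min(\lceil1/(2u)\rceil,\lfloor\ell/k\rfloor)$.

Take $M$ translates of the pair $(B,B')$, and let their mutual distances tend to infinity. By (1), they become independent in the limit. Apply (1) to the event that no translate of $B$ occurs and the corresponding event for $B'$. Each depends on at most $\ell$ sites, so in the limit
$$(b+e)^M-b^M\le C_0\psi(\ell)\varphi(r).$$
The left side is at least $Meb^{M-1}\ge Me(1-(M-1)u)\ge Me/2$. Finally, $1/M\le2u+2k/\ell$. □

**Lemma 5.2.** *Let $0\le G\le1$, $\mathbb EG(Z_{\mathbf 1})\le p$, $|A|\le n$ and $U=S_A(G)/n$. Let $0<s\le1$, $J\ge1$ and $k=\lceil64J(s+p)/s^2\rceil$. There is an event $B$, defined using random draws independent of the field, which given the draws depends on at most $k$ sites of $A$ and satisfies*
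$$\mathbb P(B\mid Z)\ge\tfrac12\ \text{ on }\{|U|>s\},\qquad \mathbb P(B)\le C\,\mathbb E\min(1,U^4/s^4)+Ce^{-J}\min(1,p^4/s^4).$$

**Proof:** Pad the list $(G(Z_{\mathbf i}))_{\mathbf i\in A}$ with zeros to length $n$, and draw $k$ entries uniformly with replacement. Let $\widehat U$ be their average minus $|A|\,\mathbb EG(Z_{\mathbf 1})/n$, and let $B=\{|\widehat U|>s/2\}$. Given the field, $\widehat U$ has mean $U$, and each draw has variance at most $|U|+p$. On $\{|U|>s\}$, Chebyshev's inequality gives
$$\mathbb P(|\widehat U-U|\ge|U|/2\mid Z)\le4(s+p)/(ks^2)\le1/2.$$

By Bennett's inequality, an average of $k$ i.i.d. $[0,1]$-valued variables with variance at most $v$ deviates from its mean by $u$ or more with probability at most $2(1+u/v)^{-ku/2}$. Thus, on $\{|U|\le s/4\}$,
$$\mathbb P(B\mid Z)\le2\Big(1+\frac s{8\max(|U|,p)}\Big)^{-ks/8},\qquad\text{where }\ \frac{ks}8\ge4+J\Big(1+\frac{8p}s\Big).$$
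If $|U|\ge p$, this is at most $2(8|U|/s)^4$. Otherwise it is at most $2e^{-J}\min(1,8p/s)^4$, because $(1+u)^{1+1/u}\ge e$ for $u>0$. Adding $\mathbb P(|U|>s/4)$ completes the proof. □

**Lemma 5.3.** *For $l=1,2$, let $G_l,A_l,U_l$ be as in Lemma 5.2, with $\operatorname{dist}(A_1,A_2)\ge r\ge1$. Let $0<T\le1$, $W_l=\min(|U_l|,T)$ and $\mathbb EW_l^2\le v$, where $v>0$. Put*
$$J=1+\log^+(p^2/v),\qquad\varepsilon=\psi\big(n+J^2(T+p)/v\big)\varphi(r).$$
*If $f_l$ is complex, $\mathcal B(A_l)$-measurable and $|f_l|\le W_l$, then $|\mathbb Ef_1f_2-\mathbb Ef_1\mathbb Ef_2|\le Cv\varepsilon^{1/5}$.*

**Proof:** By Cauchy–Schwarz we may assume $\varepsilon<1$. Put $\Lambda=\varepsilon^{-1/5}$ and $W=\min(W_1,W_2)$. Let $s$ range over the numbers $2^i\Lambda\sqrt v\le T$, $i\ge0$. For each $s$, take the events $B_1,B_2$ of Lemma 5.2, using independent draws of size $k_s$, and put $u_s=\mathbb P(B_1)+\mathbb P(B_2)$.

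Since $s\le T$, we may replace $U_l$ by $W_l$ in the bound for $\mathbb P(B_l)$. Also, $\sum_ss^2\min(1,b^4/s^4)\le Cb^2$ for all $b\ge0$. Hence
$$\sum_ss^2u_s\le C(v+e^{-J}p^2)\le Cv,\qquad\text{and so}\quad u_s\le C\Lambda^{-2}.$$
At most $CJ$ of the levels $s$ lie below $p$, so $\sum_ss^2k_s\le CJ^2(T+p)$. With $\ell=n+CJ^2(T+p)/v$, we thus have $\sum_ss^2k_s\le v\ell$ and $k_s\le\ell$.

Apply Lemma 5.1 given the draws, and then average over them. Since $\psi(\ell)\varphi(r)\le C\varepsilon$, we get
$$\mathbb P(W>s)\le4\mathbb P(B_1\cap B_2)\le4u_s^2+C\varepsilon(u_s+k_s/\ell).$$
Multiplying by $4s^2$ and summing gives
$$\mathbb E[W^2;W>\Lambda\sqrt v]\le Cv(\Lambda^{-2}+\varepsilon).\tag{7}$$

Let $f_l'=f_l\mathbf 1\{W_l\le\Lambda^2\sqrt v\}$. The covariance of two bounded complex variables is at most $16$ times the product of their supremum norms and their mixing coefficient. Hence $|\mathbb Ef_1'f_2'-\mathbb Ef_1'\mathbb Ef_2'|\le C\Lambda^4v\varepsilon$.

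Truncation changes the product of the means by at most $2v/\Lambda^2$. It changes the mean of the product by at most $\mathbb E[WW^*;W^*>\Lambda^2\sqrt v]$, where $W^*=\max(W_1,W_2)$. The part where $W\le\Lambda\sqrt v$ is at most $\mathbb E(W^*)^2/\Lambda\le2v/\Lambda$. The rest is at most $Cv(\Lambda^{-1}+\sqrt\varepsilon)$, by (7) and Cauchy–Schwarz. All these terms are $O(v\varepsilon^{1/5})$. □

**Proof of Lemma 3.2:** Put $\tau=1/|t|$, $\chi_A=\mathbb Ee^{itS_A}$ and $\chi=\chi_{\{\mathbf 1\}}$. For real $n\ge1$, define
$$\Delta(n)=\sup_{|G|\le\mathbf 1_D}\ \sup_{1\le|A|\le n}\frac{\tau^2}{|A|}\big|\chi_A-\chi^{|A|}\big|,\qquad n_0=V(w),\qquad M(n)=\Delta(n)+p+qn_0.$$

*Two preliminary bounds.* For $\mathbf i\notin A$, the covariance of $e^{itG(Z_{\mathbf i})}-1$ and $e^{it\sum_{\mathbf i'\in A}G(Z_{\mathbf i'})}-1$ has modulus at most $t^2|A|(q+p^2)$. Centering only introduces a phase. Adding sites one at a time therefore gives
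$$\Delta(n)\le qn.\tag{8}$$
Next, $\tau^2|1-\chi_A|\le|A|(\Delta(|A|)+p/2)$. Apply this to $uG$, integrate over $u\in[0,1]$, and use $1-\sin b/b\ge\min(b^2,1)/7$. We obtain
$$\mathbb E\min(S_A^2,\tau^2)\le7|A|\big(\Delta(|A|)+p\big).\tag{9}$$

*Splitting a large set.* Let $|A|=n=zn_0$, with $z$ larger than a suitable constant. Put
$$\beta=\frac{1-\kappa}{2N},\qquad L=\lfloor(n/2)^{1/N}\rfloor,\qquad r=\lceil Lz^{-\beta}\rceil.$$
Let $A_0$ consist of the sites of $A$ having some coordinate in $\{u+1,\dots,u+r\}$ modulo $L$. Averaging over $u$ shows that some choice gives $|A_0|\le Nrn/L\le Cz^{-\beta}n$.

The remaining sites lie in cells of at most $n/2$ points, at mutual distance greater than $r$. Assign the cells successively to the smaller of two groups $A_1,A_2$. Then $A_0,A_1,A_2$ each have at most $3n/4$ points. By (9) and Cauchy–Schwarz,
$$\tau^2|\chi_A-\chi_{A_0}\chi_{A_1\cup A_2}|\le CnM(n)z^{-\beta/2}.\tag{10}$$

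Set $T=\min(1,\tau/n)$, $v=7M(n)/n$ and $f_l=\tau(e^{itS_{A_l}}-1)/(2n)$. We have
$$|f_l|\le\min(|S_{A_l}(G^+)|/n,T)+\min(|S_{A_l}(G^-)|/n,T).$$
Write $f_l$ as a sum of two variables, each dominated by one of these terms. By (9), Lemma 5.3 applies to the four resulting pairs, and
$$\tau^2|\chi_{A_1\cup A_2}-\chi_{A_1}\chi_{A_2}|\le CnM(n)\varepsilon^{1/5}.\tag{11}$$

We now bound $\varepsilon$. Since $v\ge q/z\ge p^2/z$, we have $J\le1+\log z$. Moreover $p/v\le n\le z/w$, and the hypothesis on $w$ gives
$$\frac Tv\le\frac{z\min(n_0,\tau)}{qn_0}\le\frac zw.$$
Finally, $r\ge cz^{1/N-\beta}V(w)^{1/N}$. By (2) and (3),
$$\varepsilon\le C(1+\log z)^{2\gamma}z^{\gamma-\theta/N+\beta\theta}\le Cz^{-c},$$
because $\beta\theta=(\theta/N-\gamma)/2$.

*Iteration.* Combining (10) and (11), we have for all real $n$ with $n/n_0$ large
$$M(n)\le M(3n/4)+C(n/n_0)^{-c}M(n).$$
Apply this at $n=(4/3)^izn_0$, $i\ge1$. The errors are geometrically summable, so $\sup_nM(n)\le(1+Cz^{-c})M(zn_0)$ for all large $z$. By (8),
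$$\sup_n\Delta(n)\le C(zqn_0+z^{-c}p).$$
Enlarging $C$ covers all $z\ge1$. □

**Proof of Lemma 3.3:** (a) Take $w=q$ in Lemma 3.2, divide by $t^2$, and let $t\to0$.

(b) After multiplying $m$ by a constant we may assume $C_1=1$, the claim being trivial if $m$ then exceeds $1$. If $q\ge m$, use (a).

Otherwise, let $\tau=u|A|m$ with $u\ge1$. Since $qV(m)/m\le\tau$, some $w\le m$ satisfies $qV(w)/w=\tau$. From $V(w)/V(m)\le m/w$ we get
$$(qV(w))^2\le\tau m\,qV(m)\le u|A|^2m^4.$$
Lemma 3.2 with $t=1/\tau$, together with (9), gives $\mathbb P(|S_A|>u|A|m)\le Cu^{-3/2}$. Integration proves (b).

(c) Choose $\beta\in(0,1/2]$ with $(1+\beta)\gamma-\theta/N\le-\beta$, and an integer $i_0$ with $2\beta i_0\ge1+2\beta$. Put $R=2^{i_0+1}-1$. As before we may assume $p\le nm^2$ and $m<p$. By (b), each centered slab average $U$ satisfies $\mathbb E|U|\le Cm$.

Fix $s\in[m,p]$ and put $u=m/s$, so that $n^{-1/2}\le u\le1$. Apply Lemma 5.2 to each slab, with $J=\log n$ and independent draws. Each resulting event has probability at most $Cu$ and uses at most $Cnu^2\log n$ sites.

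Let $\pi_i$ be the largest probability of an intersection of $2^i$ of these events. Apply Lemma 5.1 to the two halves of such an intersection, with $\ell=n^{1+\beta}$ and $r\asymp n^{1/N}$. For large $n$ and $i<i_0$,
$$\pi_{i+1}\le\pi_i^2+Cn^{-\beta}(\pi_i+u^2)\le Cu^{2\beta}(\pi_i+u^2).$$
Hence $\pi_{i_0}\le Cu^{2+2\beta}$.

If $|\mathcal M|>s$, at least $2^{i_0}$ slabs have $|U|>s$. Given the field, their events occur independently, each with probability at least $1/2$. Therefore $\mathbb P(|\mathcal M|>s)\le C(m/s)^{2+2\beta}$. Integrating against $2s\,ds$ proves (c). □

Both negative results use the following construction. Superposing rare blocks at separated scales is a classical source of counterexamples under strong mixing; see Herrndorf (1983).

A *layer* with parameters $(L,\varepsilon,s,\eta)$ is built as follows, with all random choices independent.

1. Each site is a germ with probability $(2L)^{-N}$.
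2. Each germ $\mathbf g$ with no other germ at distance less than $L$ produces the cube $\mathbf g+\{0,\dots,L-1\}^N$. This is Matérn's hard-core rule. The cubes are disjoint and cover a given site with probability at least $2^{-N-2}$.
3. Each cube is active with probability $\varepsilon$ and receives a sign $\pm1$ with mean $\eta$.
4. Each site of an active cube is marked with probability $s$.

The marks and signs at a site depend only on choices made at distance less than $2L$ from it. The expected number of active cubes meeting $I_{\mathbf n}$ is at most
$$\varepsilon(2L)^{-N}\prod_{i=1}^N(n_i+L).\tag{12}$$

Take finitely or countably many independent layers, indexed by $k\ge1$. A site has type $k$ if $k$ is the first layer marking it, and type $0$ if no layer does. Let $\pi_k$ be the probability of type $k$.

Let $P_0=\mu\otimes\mathrm{Unif}[y-2,y+2]$, and fix an interval $\mathcal J\subset[-1,1]$. Attach bandwidths $h_{K,k},h_{H,k}$ to layer $k$, with corresponding $\phi_k,p_k,q_k$. Let $Q_k$ be $P_0$ conditioned on $B(x,h_{K,k})\times(y+h_{H,k}\mathcal J)$. Choose measurable $|\zeta_k|\le1$ such that each $\zeta_k(z,\cdot)$ has integral zero over $y+h_{H,k}\mathcal J$.

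Given the layers, let the $Z_{\mathbf i}$ be independent. A site of type $k\ge1$ has law $(1\pm\zeta_k)Q_k$, according to the sign of its cube. A site of type $0$ has law
$$Q_0=\frac{P_0-\sum_{k\ge1}\pi_kQ_k}{1-\sum_{k\ge1}\pi_k}.$$

**Lemma 5.4.** *Let $L_0\ge1$ and $w_k\in(0,1]$. Suppose that $\phi_{k+1}\le\phi_k/2$, $w_{k+1}\le w_k/2$, and*
$$\sum_k\varepsilon_ks_kQ_k\le\tfrac12P_0,\qquad\varepsilon_ks_k\le w_k,\qquad\varepsilon_ks_k^2\le q_k,\qquad L_k\le\max\big(L_0,\tfrac14V(w_k)^{1/N}\big).$$
*Then the field is well defined and stationary, with one-site law $P_0+\sum_k\pi_k\eta_k\zeta_kQ_k$, and $2^{-N-3}\varepsilon_ks_k\le\pi_k\le\varepsilon_ks_k$. It satisfies (1), (H1) and (H2) when $C_0$ is large enough in terms of $L_0$, $\varphi$, $a$ and $\mathcal J$.*

**Proof:** We have $\sum_k\varepsilon_ks_k\le1/2$. This gives the bounds on $\pi_k$, and then $0\le Q_0\le2P_0$. Stationarity, the one-site law and (H1) follow from the construction.

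Given the layers, $\mathbb P(Z_{\mathbf i}\in D)$ is at most $2P_0(D)+2\sum_kQ_k(D)\mathbf 1\{\text{layer }k\text{ marks }\mathbf i\}$. Layer $k$ marks two given sites with probability at most $\varepsilon_ks_k^2$. Hence
$$\mathbb P(Z_{\mathbf i},Z_{\mathbf i'}\in D)\le9P_0(D)^2+4\sum_kq_kQ_k(D)^2.$$
For $D=B(x,r)\times[y-u,y+u]$ we have $Q_k(D)\le C\min(1,\phi_x(r)/\phi_k)\min(1,u/h_{H,k})$. The sum is therefore at most
$$Cu^\nu\sum_k\phi_k^{1+1/a}\min(1,\phi_x(r)/\phi_k)^2\le Cu^\nu\phi_x(r)^{1+1/a},$$
since $1+1/a<2$ and the $\phi_k$ decrease geometrically. The case $D=B(x,r)\times\mathbb R$ is the same without $u^\nu$. This proves (H2).

Let $\operatorname{dist}(E,E')=r$ and $|E|\le|E'|$. If $r<4L_0$, then (1) holds for $C_0\ge1/\varphi(4L_0)$. Suppose that $r\ge4L_0$. Realize the field by giving each site one independent draw from every possible law, and selecting according to its type and sign. Build a copy $Z_E'$ from the same draws, ignoring all layers with $4L_k>r$. This copy is independent of $Z_{E'}$, and it equals $Z_E$ if no layer is ignored.

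If $k$ is the first ignored layer, then $\mathbb P(Z_E'\ne Z_E)\le2\min(1,|E|w_k)$ and $r<V(w_k)^{1/N}$. By (2) and (3), the left side of (1) is at most
$$4\min(1,|E|w_k)\le\frac{4\psi(|E|)}{\psi(1/w_k)}\le4\psi(|E|)\varphi(r).\qquad\square$$

**Proof of Lemma 3.4:** Choose $\xi\in C_c^\infty(-1,1)$ with $|\xi'|\le1$, $\xi^{(l)}(0)=0$ for $l<j$, and $\xi^{(j)}(0)>0$. Take $\mathcal J=[-1,1]$, the bandwidths of Theorem 3.1, and
$$\zeta_1(z,y')=\Big(1-\frac{d(x,z)}{h_K}\Big)_+\xi'\Big(\frac{y'-y}{h_H}\Big),\qquad P_1=P_0+c_1m\,\zeta_1Q_1,$$
where $c_1>0$ is small. Since $dQ_1/dP_0\le2/p$ and $m\le p$, $P_1$ is a probability law. Its conditional distribution function differs from that of $P_0$ by
$$\tfrac12c_1\rho h_H^j\Big(1-\frac{d(x,z)}{h_K}\Big)_+\xi\Big(\frac{y'-y}{h_H}\Big).$$
As $\rho=h_K^{b_1}=h_H^{b_2}$, both laws satisfy (H3). Their values of $\lambda_j$ differ by $c_1\rho\,\xi^{(j)}(0)$. Put $w=\max(q,m)\le p$ and $n^*=n^*(\rho)$.

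If $qV(w)\le p$, take independent fields with laws $P_0$ and $P_1$. They belong to $\mathcal P$, and the chi-square bound shows that their divergence is at most $2nc_1^2m^2/p\le4c_1^2$.

If $qV(w)>p$, use one layer with
$$L=\max\big(1,\lfloor V(w)^{1/N}/4\rfloor\big),\qquad s=\frac qw,\qquad\varepsilon=\frac{w^2}{4q}.$$
Here $\varepsilon\le1/4$ because $w^2\le p^2\le q$. Also $\varepsilon s=w/4$ and $\varepsilon s^2=q/4$, so Lemma 5.4 applies with $L_0=1$ and $w_1=w$. The choices
$$\eta=0\qquad\text{and}\qquad\eta=c_1m/\pi_1\le2^{N+5}c_1m/w\le1$$
give fields in $\mathcal P$ with one-site laws $P_0$ and $P_1$.

The two constructions differ only in the law of the signs. Each active cube meeting $I_{\mathbf n}$ contributes at most $\eta^2$ to their divergence, and passing to the observations cannot increase it. We have $n_i^N\le Cn^*$ and $L^N\asymp V(w)\le1/m\le n^*$. By (12), the divergence is at most
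$$\frac{C\eta^2\varepsilon n^*}{V(w)}\le\frac{Cc_1^2m^2n^*}{qV(w)}\le2Cc_1^2.$$
A small choice of $c_1$ completes the proof. □

**Proof of Theorem 3.5(ii):** Choose a compact interval $\mathcal J\subset[-1,1]\setminus\{0\}$ on which $u\mapsto H^{(j)}(-u)$ is not constant. Subtract from this function its mean over $\mathcal J$, and multiply by a positive constant to obtain $\xi$ with $|\xi|\le1$.

Take a subsequence, indexed by $k$, along which $qV(q)/p$ tends to its positive upper limit. Thin it so that the intervals $y+h_{H,k}\mathcal J$ are disjoint, $\phi_k$ and $q_k$ at least halve at each step, and $p_k\sum_{l<k}p_l^{-1}\to0$. With $n_1,\dots,n_N$ the sides of the $k$-th rectangle, set
$$s_k=1,\qquad\eta_k=0,\qquad\varepsilon_k=|\mathcal J|q_k/8,\qquad\zeta_k(z,y')=\xi((y'-y)/h_{H,k}),$$
$$L_k=\min\Big(n_1,\dots,n_N,\ \max\big(L_0,\lfloor V(q_k)^{1/N}/4\rfloor\big)\Big).$$
The $Q_k$ have disjoint supports and $\varepsilon_kQ_k\le P_0/2$. Lemma 5.4, with $w_k=q_k$, gives a single field in $\mathcal P$ with one-site law $P_0$.

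At the $k$-th index, let $G(Z_{\mathbf i})=K_{\mathbf i}H^{(j)}((y-Y_{\mathbf i})/h_{H,k})$, and let $g_{\mathbf i}$ be its conditional mean given the layers. By conditional independence,
$$\operatorname{Var}S_{I_{\mathbf n}}-n\operatorname{Var}G(Z_{\mathbf 1})\ge\operatorname{Var}\sum_{\mathbf i\in I_{\mathbf n}}g_{\mathbf i}-n\,\mathbb Eg_{\mathbf 1}^2.\tag{13}$$
We have $|g_{\mathbf 1}|\le Cp_k$ for type $0$ and $|g_{\mathbf 1}|\le Cp_k/p_l$ for type $1\le l<k$, while $|g_{\mathbf 1}|\le C$ always. Since $\pi_l\le q_l\le p_l$, it follows that $\mathbb Eg_{\mathbf 1}^2\le Cq_k+o(p_k)$.

For a cube $\Gamma$ of layer $k$, let $N_\Gamma$ count the sites of type $k$ in $\Gamma\cap I_{\mathbf n}$. Our choice of $\xi$ gives $\int G\zeta_k\,dQ_k\ge c$. Condition on all the layer variables except the signs of layer $k$, and then use Cauchy–Schwarz and (12):
$$\operatorname{Var}\sum_{\mathbf i}g_{\mathbf i}\ge c\,\mathbb E\sum_\Gamma N_\Gamma^2\ge c\,\frac{(n\pi_k)^2}{\varepsilon_knL_k^{-N}}\ge c\,nq_kL_k^N.$$
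The constants in these two estimates do not depend on $L_0$ or $C_0$. Choose the integer $L_0$ large enough to absorb the term $Cq_k$. The right side of (13) is then at least
$$c\,n\min\big(q_kV(q_k),\,nq_k\big)-o(np_k).$$
Since $nq_k/p_k\ge np_k\to\infty$ and $\operatorname{Var}G(Z_{\mathbf 1})\asymp p_k$, both assertions follow. □
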